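# Non-stationary Bandits and Meta-Learning with a Changing Set of Optimal Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandit problems in which the best arm changes at unknown times. Few arms are useful over any short period, but the set of useful arms keeps changing too. Let $w_k$ count the arms to which a comparator sequence moves, where an arm is counted once per dyadic time window of length $2^k$. This *working-set profile* interpolates between the number of tasks $N$ and the number of distinct arms $M$. We show that it determines the minimax regret over $T$ rounds, which is
$$\min\Big\{T,\ \sqrt{MKT}+\max_k 2^{k/2}w_k\Big\}$$
up to logarithmic factors. One algorithm, given only $K$ and $T$, attains this rate for all profiles against any oblivious adversary. In particular, returning to an arm after $g$ rounds has amortized cost $\tilde O(\sqrt g)$, however many arms there are. This improves by a factor of up to $\sqrt K$ on bounds that depend only on the number or the frequencies of the optimal arms. The guarantee extends from arms to arbitrary base bandit algorithms with high-probability square-root regret.

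##1 Introduction

Think of an online store that features one item for each visitor. In any given week only a few items are in contention, and the lead passes back and forth among them. Over a season they give way to others, and some return a year later. Every item may be the best at some point, so there is no small set of optimal arms to be learned once and for all. There is only a small current set, whose size depends on the time scale. This paper determines how much a bandit learner can gain from such locality.

Formally, an adversary fixes mean rewards $r_1,\dots,r_T\in[0,1]^K$ in advance. In round $t$ the learner plays $A_t\in[K]=\{1,\dots,K\}$ and observes a reward in $[0,1]$ with mean $r_t(A_t)$. The noise is independent across rounds. By randomized rounding we take the observed rewards to be bits, and by padding we take $T=2^L$ with $L\ge4$. The notation $\tilde O$ hides powers of $L$.

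A *comparator* $u$ splits $[T]$ into $N$ intervals, called *tasks*, and uses one arm $a_n$ throughout task $n$. We write $u_t$ for its arm in round $t$, and $M$ for the number of distinct arms it uses. The regret is
$$R_T(u)=\mathbb E\Big[\sum_{t=1}^T \big(r_t(u_t)-r_t(A_t)\big)\Big].$$
The learner is told the task boundaries in the *meta-learning* setting, and is not told them in the *non-stationary* setting. Rewards may vary within a task, and $a_n$ need not be optimal.

The classical guarantee is $\tilde O(\sqrt{KNT})$ (Auer et al., 2002). Azizi et al. (2022) asked how much can be gained when $M\ll K$. For stochastic tasks and known $N$ and $M$, they obtained $\tilde O(M\sqrt{MNT}+TN^{-1/3}(M^4K)^{1/3})$. In our example $M=K$, so no bound in terms of $N$ and $M$ can help.

We therefore use a finer description. A *window* of length $2^k$ is an interval $(j2^k,(j+1)2^k]\subseteq[T]$ with $j$ an integer. For $0\le k\le L$, let
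$$w_k(u)=\#\{(a,F):\ F\text{ is a window of length }2^k\text{ in which a task with arm }a\text{ starts}\}.$$
Borrowing a term from Denning (1968), we call $(w_k)$ the *working-set profile* of $u$. It satisfies
$$w_0=N,\qquad w_L=M,\qquad w_{k+1}\le w_k\le 2w_{k+1}.\tag{1}$$
Our complexity measure is
$$\Phi(u)=\max_{0\le k\le L}2^{k/2}\,w_k(u).$$
To interpret it, take a window of length $2^k$ with $m$ tasks on $m$ different arms. A learner that is told these arms still faces regret of order $\sqrt{m\cdot m\cdot2^k}$. Summing over windows gives $2^{k/2}w_k$. Our goal is to pay only this much, plus the cost $\sqrt{MKT}$ of finding each arm once, while being told nothing.

### 1.1 Approach: reduction to improving on a baseline

It is natural to explore an arm more often if it has recently done well. However, many arms outside the comparator may also do well, and exploring all of them brings back the factor $\sqrt K$.

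We do not try to identify the comparator's arms. Instead, each arm pays for its own exploration out of what it has earned over a given baseline policy. Arms outside the comparator are then harmless. Each success is reinvested at all time scales, and we prove that one success then sets off a cascade of others wherever the arm recurs densely enough.

This recovers an inverse-polylogarithmic fraction of the comparator's lead over the baseline. Stacking polylogarithmically many such learners, each using the previous one as its baseline, recovers the rest.

### 1.2 Contributions

In Section 3 we give an algorithm with $R_T(u)=\tilde O(\sqrt{MKT}+\Phi(u))$ for all comparators simultaneously. We also prove a matching lower bound for every profile. It holds for stochastic tasks with known boundaries, so the two settings have the same minimax rate.

The end points of the profile alone give $\tilde O(\sqrt{M(N+K)T})$, which is the special case of a fixed set of arms. The new phenomenon lies in the scales between them. For example, if the best arm stays in a drifting pool of $m$ arms that receives $P$ insertions, the regret is $\tilde O(\sqrt{(mN+KP)T})$. The regret is also at most the square root of $T$ times the move-to-front cost of the comparator, up to logarithmic factors. To our knowledge, no earlier bandit guarantee exploits locality of this kind.

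In Section 4 we replace arms by base bandit algorithms and obtain the same bound, multiplied by their regret constant.

## 2 Reduction to improving on a baseline

An *improver* is a learner that can also draw from a *baseline* distribution $\sigma_t$ over the arms in round $t$. The sequence $(\sigma_t)$ is fixed in advance, and we write $b_t=\langle\sigma_t,r_t\rangle$. The *gain* of $u$ on an interval $I$ is
$$\gamma(I)=\sum_{t\in I}\big(r_t(u_t)-b_t\big).$$
The improver has *edge* $\alpha\in(0,1]$ and *overhead* $\Psi(u)\ge0$ if, for all rewards and all baselines,
$$\mathbb E\Big[\sum_{t=1}^T\big(r_t(A_t)-b_t\big)\Big]\ \ge\ \alpha\,\gamma([T])-\Psi(u).\tag{2}$$
We call the left side its *advantage*.

Let $J=\lceil(2/\alpha)\ln T\rceil$, and let $p_i\propto(1-\alpha/2)^{-i}$ be a distribution on $\{0,\dots,J\}$. The *stacked learner* has $J+1$ layers. Write $\pi_t^i$ for the distribution of the arm that layer $i$ would play in round $t$, given the current states of the layers. Layer $0$ always plays arm $1$. Layer $i\ge1$ is a copy of the improver with baseline $\pi_t^{i-1}$. Drawing from a layer's distribution does not change its state.

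In each round we draw $i_t\sim p$ independently and let layer $i_t$ act. For all other layers the round is *blank*: their clocks advance and they receive reward zero.

**Lemma 2.1.** *If the improver satisfies (2), then the stacked learner satisfies $R_T(u)\le(J+1)(1+2\Psi(u)/\alpha)$.*

The proof is in Appendix A. It remains to design an improver with edge $1/\mathrm{polylog}(T)$.

## 3 A general solution based on self-financing exploration

The improver works with a length $\ell$ and a target $\rho$. Windows of length $\ell$ are called *blocks*. In each block it tests a set $S$ of arms with Algorithm 1. Each tested arm has a *stake* $x_a$, which determines how often it is played, and a *bank* $y_a$, which never decreases.

> **Algorithm 1: Probe** (one block, a set $S$ with $|S|\le\rho$)
>
> 1. Set $x_a=y_a=0$ for $a\in S$. Call $a$ *live* while $\sum_{a'\in S,\,a'\le a}y_{a'}<\rho$.
> 2. In each round, choose at most one of the following moves, where $a$ ranges over the live arms.
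>    - With probability $(x_a+2)/(8\rho)$, play $a$. On reward $1$, add one to $x_a$ if $x_a<y_a$, and to $y_a$ otherwise.
>    - With probability $x_a/(8\rho)$, play the baseline. On reward $1$, subtract one from $x_a$.
>
>    If no move is chosen, play the baseline.
> 3. At the end, the smallest arm of $S$ that is not live, if there is one, *wins* the block.

We always have $0\le x_a\le y_a$. The moves therefore have total probability at most $(2\rho+2|S|)/(8\rho)\le1/2$.

Algorithm 2 decides which arms to test. Its parameter $D$ is a power of two, and equals $1$ until Section 4. Call $(\ell,\rho)$ *admissible* if $64L\rho\le\ell\le\rho^2/D$, and put
$$\mu=\frac{\rho^2}{D\ell}.$$
For an admissible pair of powers of two, $\mu$ is a positive integer and $8L\mu\le\rho$. A *level-$i$ frame* is a window of $4^i\mu$ blocks, or the whole horizon if that is shorter.

> **Algorithm 2: Self-financing improver**
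>
> 1. Draw $(\ell,\rho)$ uniformly from $\{2,4,\dots,2^L\}^2$. If the pair is not admissible, follow the baseline throughout.
> 2. Start an epoch with budget $Q=Q_0:=\sqrt{DKT}$.
> 3. For each block:
>    - Let $s_{a,i}$ be the number of blocks that arm $a$ has won in the current epoch within the current level-$i$ frame.
>    - Select each arm $a$ independently with probability
>    $$\min\Big\{1,\ q+\frac1{4L}\sum_{i=1}^L4^{-i}s_{a,i}\Big\},\qquad\text{where } q=\frac{Q\rho}{8DKT}.$$
>    - Run Probe on the selected arms, keeping only the $8L\mu$ smallest if there are more.
>    - If at least $Q/\rho$ blocks of this epoch have a winner, double $Q$ and start a new epoch.

The analysis uses only three properties of the probe. Call a block $B$ *good for $a$* if it lies in a task with arm $a$, its gain is at least $64L\rho$, and each of its prefixes has gain at least $-128L^2\rho$. The prefix condition is needed only in Section 4.

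**Lemma 3.1.** *For admissible $(\ell,\rho)$ and $|S|\le8L\mu$, Algorithm 1 has the following properties.*

- **(P1)** *Its advantage in the block is at least $\rho\Pr(\text{there is a winner})-|S|D\ell/\rho$.*
- **(P2)** *It can be run from a random seed, independent of $S$ and of other blocks, so that whether $a$ wins is determined by the seed and $S\cap[a]$.*
- **(P3)** *If the block is good for $a\in S$, then with probability at least $1-T^{-6}$ it is won by an arm $a'\le a$.*

By (P2), an arm's past luck has no influence on which blocks the smaller arms will take from it. This lets us analyze the arms one at a time.

**Proposition 3.2.** *With any probe satisfying (P1)–(P3), Algorithm 2 has edge $\alpha=2^{-25}L^{-6}$ and overhead*
$$\Psi(u)=\sqrt D\,\big(\sqrt{MKT}+L^2\Phi(u)\big).$$

All proofs for this section are in Appendix B.

### 3.1 The non-stationary bandit setting

Lemmas 2.1 and 3.1 and Proposition 3.2 give the main result.

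**Theorem 3.3.** *The stacked learner built from Algorithms 1 and 2 takes only $K$ and $T$ as input and uses $\tilde O(K)$ arithmetic operations per round. For every oblivious reward sequence and every comparator $u$,*
$$R_T(u)=O\big(L^{13}\sqrt{MKT}+L^{15}\,\Phi(u)\big).$$

Apart from logarithmic factors, this cannot be improved for any profile.

**Theorem 3.4.** *There is a universal $c>0$ with the following property. Let $u$ be a comparator with $M\ge2$. For every learner there are a comparator $v$ with $w_k(v)\le w_k(u)$ for all $k$, and Bernoulli rewards, such that*
$$R_T(v)\ge c\min\big\{T,\ \sqrt{MKT}+\Phi(u)\big\}.$$
*The means are constant on each task of $v$ and are maximized by its arm. The bound holds even if the learner knows $u$ and the task boundaries of $v$.*

The next corollary expresses the upper bound in more familiar terms.

**Corollary 3.5.** *The learner of Theorem 3.3 satisfies all of the following.*

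1. ***Recurrence times.** Let $g_n$ be the time between the start of task $n$ and the start of the previous task with the same arm, with $g_n=0$ if there is none. Then*
$$R_T(u)=\tilde O\Big(\sqrt{MKT}+\sum_{n=1}^N\sqrt{g_n}\Big).$$
2. ***Move-to-front.** Let $d_n$ be one plus the number of distinct arms used strictly between task $n$ and the previous task with arm $a_n$, with $d_n=K$ if there is none. Then*
$$R_T(u)=\tilde O\Big(\sqrt{T\textstyle\sum_n d_n}\Big).$$
3. ***Drifting pools.** Suppose $u_t$ always lies in a pool of at most $m$ arms, which starts empty and receives $P$ insertions, with arbitrary removals. Then*
$$R_T(u)=\tilde O\big(\sqrt{(mN+KP)T}\big).$$

If arm $a$ is used in $N_a$ tasks, then Cauchy–Schwarz gives
$$\sum_n\sqrt{g_n}\le\sum_a\sqrt{N_aT}\le\sqrt{MNT}.$$
The first inequality can be very loose. Divide the horizon into $K/2$ equal seasons, and let the best arm alternate between two fresh arms in each, with $N\ge K^2$ tasks in total. All arms are optimal equally often, so both expressions on the right equal $\sqrt{KNT}$. Part 3 gives $\tilde O(\sqrt{NT})$, the rate of a two-armed problem.

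The sum in part 2 is at most $MK$ plus the cost of serving $a_1,\dots,a_N$ from a move-to-front list. By Sleator and Tarjan (1985), that cost is at most twice the cost of the best offline list-update schedule from the same initial list.

### 3.2 Bandit meta-learning

Suppose all tasks have length $\tau$. Let $j_n$ be the number of tasks since arm $a_n$ was last used, with $j_n=0$ on its first use. Corollary 3.5 gives
$$R_T(u)=\tilde O\Big(\sqrt{MKN\tau}+\sum_{n=1}^N\sqrt{j_n\tau}\Big).$$
This needs no gap, identifiability or realizability assumption, and the tasks may be adversarial.

**Remark 3.6 (Growing sets of optimal arms).** Suppose that any $j$ consecutive tasks use $O(\sqrt j)$ distinct arms. Then $w_k=O(T2^{-k}\sqrt{2^k/\tau})$ when $2^k\ge\tau$, and $w_k\le N$ always. Hence $\Phi=O(N\sqrt\tau)$. For $N\ge K^2$ the average regret per task is $\tilde O(\sqrt\tau)$, even though the set of optimal arms may grow to the whole catalog.

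## 4 Meta-learning with a changing set of base algorithms

Now let the action set be arbitrary, with mean rewards $r_t$ in $[0,1]$ fixed in advance. Playing an action yields an observation that includes its reward. The law of the observation depends only on the round and the action.

We are given algorithms $\texttt{Base}_1,\dots,\texttt{Base}_K$, where $\texttt{Base}_a$ competes with a class $\Pi_a$ of actions. In each task the comparator picks an index $a_n$ and uses one action of $\Pi_{a_n}$. It may use a different action each time it returns to the same index. The quantities $M$, $w_k$ and $\Phi$ are computed from the indices.

**Assumption 4.1 (Static regret).** There is a known $\beta\ge1$ such that the following holds for all $a$, all $s\le T$, and every action in $\Pi_a$. Run $\texttt{Base}_a$ with horizon $s$ on any fixed subsequence of at most $s$ rounds. Then, with probability at least $1-T^{-7}$, its regret in mean rewards against that action is at most $\beta\sqrt s$ on every prefix.

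For example, $\texttt{Base}_a$ may be EXP4.P (Beygelzimer et al., 2011) with its own $k$ items and its own finite policy class. Actions are then policies, and $\beta=\tilde O(\sqrt{k\log\max_a|\Pi_a|})$. We assume neither optimism nor stability under importance weighting.

**Theorem 4.2.** *Under Assumption 4.1, there is a learner that uses the base algorithms as black boxes and satisfies, for every comparator $u$,*
$$R_T(u)=\tilde O\big(\beta(\sqrt{MKT}+\Phi(u))\big).$$

Only the probe changes. It trains each tested algorithm on a few random rounds, subject to a stop-loss, and treats the algorithm's next action as an arm. The proof is in Appendix C. Corollary 3.5 carries over with the extra factor $\beta$.

## 5 Related work

**Experts and bandits with long-term memory.** Bousquet and Warmuth (2002) track a small set of experts under full information. Their decaying-past scheme charges a returning expert the logarithm of its time away, as does the interval code of Elias (1987). Corollary 3.5 is a bandit counterpart, with a square root in place of the logarithm. Zheng et al. (2019) decompose long-term memory into one two-action problem per arm, and obtain bandit bounds for sparse losses. The closest earlier work is that of Azizi et al. (2022), who learn a fixed subset through submodular maximization.

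**Bandit meta-learning.** Khodak et al. (2023) bound the task-averaged regret by a Tsallis entropy of the estimated optimal arms, and of the true ones under a gap assumption. These entropies ignore the order of the tasks. Lattimore (2015) characterizes the price of favoring some arms within a single task.

**Unknown non-stationarity.** Random tests at many time scales are used by Auer et al. (2019), Wei and Luo (2021), and Suk and Kpotufe (2022). Qian and Wei (2026) obtain optimal static and dynamic regret simultaneously for deterministic losses. Zhang (2026) studies switching regret against general oblivious adversaries, and we claim no novelty for the special case $\tilde O(\sqrt{KNT})$ of Theorem 3.3. Marinov and Zimmert (2021) show that this rate cannot hold for all $N$ against adaptive adversaries, so our theorem needs obliviousness. Levy et al. (2026) study non-stationary bandits whose arms are grouped into classes.

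**Techniques.** The stacked learner follows the layered structure of online greedy algorithms (Streeter and Golovin, 2008) and online boosting (Beygelzimer et al., 2015). Negative regret is used to offset other costs by Agarwal et al. (2017) and by Qian and Wei (2026). The stake is a birth-and-death urn in the spirit of Ivanova et al. (2000), and the selection rule is self-exciting in the sense of Hawkes (1971).

## 6 Discussion and Future Work

The working-set profile determines the minimax regret up to logarithmic factors, and the learner need not know it. Our constants and logarithmic exponents are large, so the result concerns rates and does not yet give a practical algorithm.

The lower bound is a worst case over all comparators with a dominated profile. It does not rule out gains from other structure, such as a predictable order of the arms. It is also open whether a similar law holds for locality in a space of contexts, where blocks overlap in time and our cascade argument does not apply.

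## A Proofs of Section 2

*Proof of Lemma 2.1.* Give each layer its own source of randomness, which includes its draws from its baseline and the reward noise of the rounds in which it acts.

Fix $i\ge1$. Condition on the whole sequence $(i_t)$ and on the sources of the layers below $i$. Layer $i$ then faces a fixed baseline $(\pi_t^{i-1})$ and fixed rewards $\mathbf 1\{i_t=i\}r_t$, so (2) applies.

Let $\Delta_i=\mathbb E\sum_t(r_t(u_t)-\langle\pi_t^i,r_t\rangle)$. Since $i_t$ is independent of $(\pi_t^{i-1},\pi_t^i)$, taking expectations in (2) gives
$$p_i(\Delta_{i-1}-\Delta_i)\ge\alpha p_i\Delta_{i-1}-\Psi,\qquad\text{that is,}\qquad p_i\Delta_i\le\frac{1-\alpha}{1-\alpha/2}\,p_{i-1}\Delta_{i-1}+\Psi.$$
The fraction lies in $[0,1-\alpha/2]$, and $p_0\Delta_0\le(1-\alpha/2)^JT\le1$. By induction, $p_i\Delta_i\le1+2\Psi/\alpha$ for all $i$. Finally, $R_T(u)=\sum_ip_i\Delta_i$. ∎

## B Proofs of Section 3

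In B.1–B.6 the rewards, the baseline and the comparator are fixed.

### B.1 The probe

*Proof of Lemma 3.1.* **(P1)** The conditional advantage in round $t$ is
$$\sum_{a\text{ live}}\frac{(x_a+2)(r_t(a)-b_t)}{8\rho}.$$
The conditional expected increase of $\sum_a(x_a+y_a)$ is
$$\sum_{a\text{ live}}\frac{(x_a+2)r_t(a)-x_ab_t}{8\rho}.$$
The second exceeds the first by at most $|S|/(4\rho)$. At the end, $\sum_a(x_a+y_a)$ is nonnegative, and it is at least $\rho$ if there is a winner. Thus the advantage in the block is at least
$$\rho\Pr(\text{there is a winner})-\frac{|S|\ell}{4\rho}.\tag{3}$$

**(P2)** For each round, the seed contains a uniform variable on $[0,1]$, a draw from the baseline, and a reward bit for every arm. Assign consecutive subintervals of $[0,1/2]$ to the moves of the live arms, in increasing order of arm. The uniform variable chooses the move. By induction on the rounds, the counters and subintervals of the arms in $S\cap[a]$ do not depend on the larger arms of $S$. These counters determine whether $a$ wins.

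**(P3)** Let $V=\mathbf 1\{a\text{ is live}\}/((x_a+1)(y_a+1))$. Initially $V=1$.

The bank increases only when $y_a=x_a$. Hence an increase of either counter multiplies $V$ by at most $1-1/(x_a+2)$. This has probability $(x_a+2)r_t(a)/(8\rho)$. A decrease requires $x_a\ge1$, multiplies $V$ by $1+1/x_a$, and has probability $x_ab_t/(8\rho)$. Moves of other arms cannot increase $V$.

So the conditional mean of $V$ after round $t$ is at most $1-(r_t(a)-b_t)/(8\rho)$ times its previous value. Therefore
$$\mathbb E\Big[V_{\rm end}\exp\Big(\frac1{8\rho}\sum_{t\in B}(r_t(a)-b_t)\Big)\Big]\le1.\tag{4}$$
If no arm $a'\le a$ wins, then $a$ is live at the end and $V_{\rm end}\ge\rho^{-2}$. In a good block this has probability at most $\rho^2e^{-8L}\le T^{-6}$. ∎

### B.2 The cost of exploration

Let $W$ be the total number of blocks that have a winner. Each epoch after the first has twice the budget of a completed epoch, so
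$$\sum_{\text{epochs}}Q\le Q_0+2\rho W.\tag{5}$$

**Lemma B.1.** *Given an admissible $(\ell,\rho)$, the advantage of Algorithm 2 is at least $\frac12\rho\,\mathbb EW-Q_0/8$.*

*Proof.* By (P1), each selected arm costs at most $D\ell/\rho=\rho/\mu$. We bound the sum of the selection probabilities along every path.

In one epoch the terms $q$ sum to at most $qKT/\ell$, which costs $Q/8$. For each level $i$, a win adds $4^{-i}/(4L)$ to at most $4^i\mu$ later probabilities. It therefore adds at most $\mu/4$ in total, which costs $\rho/4$.

By (5), the advantage is at least $\rho\,\mathbb EW-\rho\,\mathbb EW/4-(Q_0+2\rho\,\mathbb EW)/8$. ∎

### B.3 Extracting good blocks

**Lemma B.2.** *For each admissible $(\ell,\rho)$ and each arm $a$, there is a set $X_a^{\ell,\rho}$ of blocks that are good for $a$, such that the following hold.*

1. $\displaystyle \gamma([T])\le512L^2\sqrt D\,\Phi+128L\sum_{(\ell,\rho)}\rho\sum_a|X_a^{\ell,\rho}|$.
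2. *For fixed $(\ell,\rho)$ and $\ell\le2^k\le T$, there are at most $9\Phi2^{-k/2}$ pairs $(a,F)$ in which $F$ is a window of length $2^k$ containing a block of $X_a^{\ell,\rho}$.*

*Proof.* Call a window a *piece* if it is maximal among the windows that lie inside a single task. The pieces partition $[T]$. If a piece has length $2^k<T$, then a task starts in its parent window. Hence, for every $k\le L$, there are at most $2w_k\le2\Phi2^{-k/2}$ pieces of length $2^k$. It follows that $\sum_{\text{pieces }I}\sqrt{|I|}\le4L\Phi$.

In each piece $I$, choose a window $B\subseteq I$ of largest gain, so that $\gamma(I)\le\gamma(B)$. Discard the piece if $\gamma(B)<128L\sqrt{D|I|}$. The discarded pieces account for the first term of part 1.

For any other piece, let $\ell=|B|$, and let $\rho$ be the power of two with
$$64L\rho\le\gamma(B)<128L\rho.$$
Then $64L\rho\le\ell$ and $\rho>\sqrt{D\ell}$, so the pair is admissible. Every suffix of $B$ is a disjoint union of at most $L$ windows, each of gain at most $\gamma(B)$. So every prefix has gain at least $-L\gamma(B)\ge-128L^2\rho$. Thus $B$ is good for the arm $a$ of its task, and we put it in $X_a^{\ell,\rho}$. This proves part 1.

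For part 2, each piece contributes at most one pair. The pieces of length at least $2^k$ contribute at most $\sum_{j\ge k}2\Phi2^{-j/2}\le7\Phi2^{-k/2}$ pairs. If the piece is shorter, then $F$ contains its parent, so some task starts in $F$. The arm $a$ belongs either to a task that starts in $F$ or to the task in progress when $F$ begins. There are at most $2w_k\le2\Phi2^{-k/2}$ such pairs. ∎

### B.4 One win leads to many

Fix an admissible pair. Realize the selections with independent uniform variables $U_{B,a}$: arm $a$ is selected in block $B$ when $U_{B,a}$ is at most its selection probability. Put
$$\Lambda=64L^2,\qquad A=L\Lambda,\qquad c_i=i\Lambda2^i.$$
For a set $Y$ of blocks, let $Y_0=Y$. Obtain $Y_i$ from $Y_{i-1}$ by deleting the last $c_i$ members in each level-$i$ frame, or all of them if there are fewer.

Say that $a$ is *lucky on $Y$* if, for each $i\in[L]$, every $\Lambda2^i$ consecutive members of $Y_{i-1}$ include a block $B$ with
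$$U_{B,a}\le\frac1{8L2^i}.\tag{6}$$

**Lemma B.3.** *Let $Y$ lie in one epoch. Suppose that $a$ is lucky on $Y$ and wins every block of $Y$ in which it is selected. If $a$ wins a block of $Y_k$, where $0\le k\le L$, then it wins at least $2^k$ blocks of $Y$.*

*Proof.* We show the following by induction on $i$. If $a$ wins $B\in Y_i$, then there is a run of consecutive blocks that

- starts at $B$ and stays in its level-$i$ frame,
- contains at least $2^i$ members of $Y$ won by $a$, and
- contains at most $c_i$ members of $Y_i$ other than $B$.

For $i=0$, take $B$ alone. Let $i\ge1$, and let $B_1,B_2,\dots$ be the members of $Y_{i-1}$ after $B$. Since $B$ was not deleted, $B_1,\dots,B_{c_i}$ exist and lie in its level-$i$ frame.

The induction hypothesis at $B$ gives $2^{i-1}$ wins in this frame before $B_{c_{i-1}+1}$. For the rest of the frame within this epoch, the selection probability of $a$ is at least
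$$\frac{4^{-i}\,2^{i-1}}{4L}=\frac1{8L2^i}.$$
Some $B_j$ with $c_{i-1}<j\le c_{i-1}+\Lambda2^i$ satisfies (6), so $a$ wins it. The induction hypothesis at $B_j$ gives $2^{i-1}$ further wins.

Take the run from $B$ to the end of this second run. It stays in the level-$i$ frame. Besides $B$, it contains at most $j+c_{i-1}\le2c_{i-1}+\Lambda2^i=c_i$ members of $Y_{i-1}$, and $Y_i\subseteq Y_{i-1}$. ∎

### B.5 The length of an epoch

Write $X_a=X_a^{\ell,\rho}$ and $X=\bigcup_aX_a$. The union is disjoint, because a good block lies in a single task.

**Lemma B.4.** *Condition on the history before an epoch with $Q\le2\rho T/\ell$ and $q<1$. Let*
$$m=\Big\lceil\big(512AQ+200\sqrt{ADMKT}+144AL\sqrt D\,\Phi\big)/\rho\Big\rceil.$$
*With probability at least $1-T^{-4}$, the epoch contains at most $m$ blocks of $X$.*

*Proof.* We may assume that at least $m$ blocks of $X$ remain. Let $X'$ be the first $m$ of them, and let $m_a=|X'\cap X_a|$. Run the epoch without its stopping rule. It suffices to show that at least $Q/\rho$ blocks of $X'$ have a winner.

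*Step 1: most blocks belong to heavy arms.* For $X_a\ne\emptyset$, let $f_{a,i}$ be the number of level-$i$ frames that meet $X_a$, and put
$$\phi_a=\sum_{i=1}^L2^i(f_{a,i}-1).$$
Level $i$ contributes nothing when $4^i\rho^2/D\ge T$. Otherwise, by Lemma B.2, it contributes at most $9\sqrt D\,\Phi/\rho$ to $\sum_a\phi_a$.

Call $a$ *heavy* if $m_a\ge1$ and $m_a\ge8A\phi_a$. The other arms hold at most $72AL\sqrt D\,\Phi/\rho\le m/2$ blocks of $X'$. Thus $\sum_{a\text{ heavy}}m_a\ge m/2$, and there are at most $M$ heavy arms.

*Step 2: exposing the arms in order.* Let $\mathcal F_a$ be generated by all probe seeds and by all $U_{B,a'}$ with $a'\le a$. An arm's selection probability depends only on its own wins, and truncating the selected set favors smaller arms. By (P2) and induction on the blocks, all wins of the arms $1,\dots,a$ are $\mathcal F_a$-measurable.

Let $Y^a$ be the set of blocks of $X'\cap X_a$ that are not won by an arm smaller than $a$. This set is $\mathcal F_{a-1}$-measurable, while the variables $U_{B,a}$ are independent of $\mathcal F_{a-1}$.

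*Step 3: three unlikely events.*

- *More than $8L\mu$ arms are selected in some block.* Each block has at most one winner, so $\sum_as_{a,i}\le4^i\mu$. The bound on $Q$ gives $Kq\le\mu/4$. Hence the selection probabilities sum to at most $\mu/2$. Given the earlier blocks, the selections are independent, so the event has probability at most $(e/(16L))^{8L\mu}\le T^{-8}$ per block.
- *Arm $a$ is tested in a block of $X'\cap X_a$, but no arm $a'\le a$ wins.* By (P3), this has probability at most $T^{-6}$ per block.
- *Some $a$ is not lucky on $Y^a$.* Given $\mathcal F_{a-1}$, a fixed stretch of $\Lambda2^i$ blocks contains no block satisfying (6) with probability at most $e^{-\Lambda/(8L)}\le T^{-8}$. There are at most $LT$ stretches over all arms and levels.

Let $\mathcal G$ be the event that none of these occurs. On $\mathcal G$, Lemma B.3 applies to every arm $a$ with $Y=Y^a$.

*Step 4: starting a cascade.* For a heavy arm $a$, let $k$ be the largest nonnegative integer with $16A2^k\le m_a$, or $k=0$ if there is none. Then $k\le L$ and $2^k\ge m_a/(32A)$. If $k\ge1$, then
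$$|Y^a\setminus Y^a_k|\le\sum_{i=1}^kc_if_{a,i}\le A(\phi_a+2^{k+1})\le m_a/4.$$
If $k=0$, nothing is deleted. In both cases $|Y^a|\ge m_a/2$ implies $|Y^a_k|\ge m_a/4$.

Let $E_a\in\mathcal F_a$ be the event that either $|Y^a|<m_a/2$, or $U_{B,a}\le q$ for some $B\in Y^a_k$. With $\zeta_a=qm_a/4$, we have
$$\Pr(E_a\mid\mathcal F_{a-1})\ge1-e^{-\zeta_a}.$$
On $E_a\cap\mathcal G$, at least $m_a/(32A)$ blocks of $X'\cap X_a$ have a winner. In the first case they are won by smaller arms. In the second, Lemma B.3 shows that they are won by $a$.

*Step 5: summing over the arms.* Let $Z=\sum_{a\text{ heavy}}\zeta_a\mathbf 1_{E_a}$ and $\zeta=\sum_{a\text{ heavy}}\zeta_a\ge qm/8$. Using $x-\ln(1+x)\ge x^2/(2(1+x))$ for $x\ge0$, we get
$$\mathbb E\big[e^{-\zeta_a\mathbf 1_{E_a}}\mid\mathcal F_{a-1}\big]\le e^{-\zeta_a}(2-e^{-\zeta_a})\le e^{-\zeta_a}(1+\zeta_a)\le\exp\Big(-\frac{\zeta_a^2}{2(1+\zeta_a)}\Big).$$
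Iterating over the heavy arms and applying Cauchy–Schwarz gives
$$\mathbb E\,e^{-Z}\le\exp\Big(-\frac{\zeta^2}{2(M+\zeta)}\Big).$$

Put $\nu=AQ^2/(DKT)\ge A$. Since $\zeta\ge Q\rho m/(64DKT)$, the first two terms in the definition of $m$ give $\zeta\ge8\nu$ and $\zeta^2\ge8\nu M$. Hence $\zeta^2\ge4\nu(M+\zeta)$. Markov's inequality now gives
$$\Pr(Z\le\nu)\le e^{\nu-2\nu}\le T^{-8}.$$

On $\mathcal G\cap\{Z>\nu\}$, the number of blocks of $X'$ with a winner is at least
$$\frac{4Z}{q}\cdot\frac1{32A}>\frac{\nu}{8Aq}=\frac Q\rho.$$
The total failure probability is at most $T^{-7}+T^{-5}+LT^{-7}+T^{-8}\le T^{-4}$. ∎

### B.6 Proof of Proposition 3.2

We first show that, for each admissible pair,
$$\rho|X|\le2^{11}A\big(\rho\,\mathbb EW+\sqrt{DMKT}+L^2\sqrt D\,\Phi\big).\tag{7}$$
If $Q_0>\rho T/\ell$, this follows from $|X|\le T/\ell$. Otherwise every epoch has $Q\le2\rho T/\ell\le T$, and there are at most $L$ epochs.

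In an epoch with $q\ge1$, all arms are selected. None is dropped, because $K\le Kq\le\mu/4$. By (P3), each block of $X$ in such an epoch has a winner with conditional probability at least $1/2$. The expected number of these blocks is therefore at most $2\,\mathbb EW$.

In an epoch with $q<1$, we have $\rho<8DKT/Q\le8Q$. Rounding up in the definition of $m$ thus adds at most $AQ$ to $\rho m$. Summing Lemma B.4 over the epochs and using (5),
$$\rho|X|\le2\rho\,\mathbb EW+513A(Q_0+2\rho\,\mathbb EW)+200L\sqrt{ADMKT}+144AL^2\sqrt D\,\Phi+1.$$
The last term covers the failure events, since $\rho|X|\le T$. As $L\sqrt A\le A$, this proves (7).

By Lemma B.1 and (7), the advantage given $(\ell,\rho)$ is at least
$$\frac{\rho|X|}{2^{12}A}-\sqrt{DMKT}-\frac12L^2\sqrt D\,\Phi.$$
The same holds for inadmissible pairs, with $X=\emptyset$. Average over the $L^2$ pairs and apply part 1 of Lemma B.2. The advantage is at least
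$$\frac{\gamma([T])-512L^2\sqrt D\,\Phi}{2^{19}AL^3}-\sqrt{DMKT}-\frac12L^2\sqrt D\,\Phi.$$
Since $2^{19}AL^3=2^{25}L^6$, this is at least $\alpha\gamma([T])-\Psi(u)$. ∎

Theorem 3.3 now follows from Lemma 2.1, because $J=O(L^7)$ and $1/\alpha=O(L^6)$. Each layer needs $O(KL)$ operations per round.

### B.7 Proof of Theorem 3.4

We use the standard lower bound (Auer et al., 2002, Theorem 5.1 and its proof). For $m\ge2$ arms and $\tau\ge1$ rounds, there is a prior over Bernoulli bandits under which every learner has expected regret at least $c_0\min\{\tau,\sqrt{m\tau}\}$ against the arm of largest mean. Here $c_0>0$ is universal.

Let $s$ and $T'\le T$ be powers of two, and let $2\le m\le K$. Split $[T']$ into $\min\{s,T'\}$ equal tasks. For each, draw an independent instance on the arms $[m]$, and give the other arms reward zero. Extend the last task to time $T$, and let $v$ play the best arm of each task. The expected regret is at least
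$$c_0\min\{T',\sqrt{msT'}\},\tag{8}$$
even when the boundaries are known. We apply this twice.

First take $m=K$ and $T'=T$, and let $s$ be the largest power of two not exceeding $M$. Then $w_j(v)\le s\le M\le w_j(u)$ for all $j$. The bound (8) is at least $\frac{c_0}2\min\{T,\sqrt{MKT}\}$.

Next let $k$ attain the maximum in $\Phi(u)$, and let $s$ be the largest power of two not exceeding $w_k(u)$. Put
$$m=\max\{2,\ s2^k/T\},\qquad T'=s2^k/m.$$
By (1), $m\le M$. For $j\le k$ we have $w_j(v)\le s\le w_j(u)$. For $j>k$, since all tasks start in $[T']$, (1) gives
$$w_j(v)\le m\max\{1,T'2^{-j}\}=\max\{m,\ s2^{k-j}\}\le w_j(u).$$
Now $\sqrt{msT'}=s2^{k/2}\ge\Phi(u)/2$. Moreover, either $T'=T$ or $T'=s2^{k-1}\ge\Phi(u)/4$. So (8) is at least $\frac{c_0}4\min\{T,\Phi(u)\}$.

The larger of the two bounds proves the theorem with $c=c_0/8$. ∎

### B.8 Proof of Corollary 3.5

*Part 1.* Suppose that the tasks with arm $a$ start in $f$ different windows of length $2^k$. Pick one start in every second such window. Consecutive picks are more than $2^k$ apart, so the values $\sqrt{g_n}$ between them sum to at least $2^{k/2}$. There are at least $(f-2)/2$ such stretches. Summing over the arms gives
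$$2^{k/2}w_k\le2M\sqrt T+2\sum_n\sqrt{g_n},$$
and $M\sqrt T\le\sqrt{MKT}$.

*Part 2.* Suppose that tasks with $m_F$ distinct arms start in window $F$. List the first such task of each arm in order of time. The $j$th has $d_n\ge j$, so $\sum_Fm_F^2\le2\sum_nd_n$, where $F$ ranges over the $T2^{-k}$ windows of length $2^k$. By Cauchy–Schwarz,
$$2^{k/2}w_k\le\sqrt{2T\textstyle\sum_nd_n}.$$
The first uses of the arms also give $MK\le\sum_nd_n$.

*Part 3.* An arm whose task starts in a window was either in the pool just before the window or inserted during it. Hence
$$w_k\le\min\{N,\ mT2^{-k}\}+\min\{P,\ KT2^{-k}\}.$$
Bounding each minimum by the geometric mean gives $\Phi\le\sqrt{mNT}+\sqrt{KPT}$. Finally, $M\le P$. ∎

## C Proofs of Section 4

*Proof of Theorem 4.2.* Lemma 2.1 and Proposition 3.2 hold unchanged, with $u_t$ denoting the comparator's action and "arm" meaning "index". Blank rounds are never shown to a base algorithm, and they contribute nothing to its regret. It therefore suffices to construct a probe satisfying (P1)–(P3) when $D$ is the smallest power of two with $D\ge2^{12}L^2\beta^2$.

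Put
$$\theta=\frac1{2^9L^2\mu},\qquad s=\lceil2\theta\ell\rceil,\qquad h=\frac{D\ell}{2\rho}=2^8L^2\theta\rho.$$
Then $h$ is an integer, $\theta\rho^2/\ell\ge8\beta^2$, and $\theta\ell\ge1$. In particular $\beta\sqrt s\le\theta\rho$.

*The probe.* At the start of the block, restart $\texttt{Base}_a$ with horizon $s$ for each $a\in S$, and set a counter $z_a=0$. The *pending action* of $a$ is the action that $\texttt{Base}_a$ has chosen for its next round.

Run Algorithm 1, reading "play $a$" as "play the pending action of $a$, without showing the outcome to $\texttt{Base}_a$". Add two moves for each $a\in S$, each with probability $\theta$:

- *Train:* play the pending action, update $\texttt{Base}_a$, and add the reward bit to $z_a$.
- *Check:* play the baseline, and subtract the reward bit from $z_a$.

Once $z_a=-h$ or $s$ training moves have been made, training of $a$ stops, and these two moves simply play the baseline. The new moves have total probability at most $16L\mu\theta\le1/2$. We give them fixed consecutive subintervals of $(1/2,1]$, in increasing order of index.

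**(P2)** Add the observation noise and the internal randomness of the base algorithms to the seed. The induction in B.1 is then unchanged.

**(P1)** Pending actions are determined before each round. So (3) and (4) remain valid for the original moves, with $r_t(a)$ replaced by the mean reward of the pending action. The conditional advantage of the new moves of $a$ equals the expected increment of $z_a$, and $z_a\ge-h$ always. Each tested index therefore costs at most $\ell/(4\rho)+h\le D\ell/\rho$.

**(P3)** Let the block be good for $a$. Let $v_t$ be the mean reward of its pending action, and let $\xi_t$ be the observed reward bit. Let $\chi_t$ and $\chi_t'$ indicate its training and check moves. Consider the four martingales with increments
$$\chi_t-\theta,\qquad(\chi_t-\theta)(r_t(u_t)-v_t),\qquad\chi_t\xi_t-\theta v_t,\qquad\chi_t'\xi_t-\theta b_t,$$
stopped when training of $a$ stops. Each has increments of absolute value at most $1$ and total conditional variance at most $\theta\ell$. By Freedman's inequality (1975), such a martingale ever reaches absolute value $y$ with probability at most
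$$2\exp\Big(-\frac{y^2}{2\theta\ell+2y/3}\Big).$$
For $y=L\theta\rho\le\theta\ell/64$, this is at most $2e^{-8L^2/3}\le2T^{-14}$.

Given the uniform variables that choose the moves, $\texttt{Base}_a$ runs on a prefix of a fixed subsequence of at most $s$ rounds. By Assumption 4.1, except with probability $T^{-7}$, its regret on every prefix is at most $\theta\rho$.

Suppose that none of these failures occurs. On every prefix of the block up to and including the stopping round, three facts hold.

- There are at most $\theta\ell+y<s$ training moves, by the first martingale.
- We have $\sum_t(r_t(u_t)-v_t)\le(\theta\rho+y)/\theta\le2L\rho$, by the second.
- We have $z_a\ge\theta\sum_t(v_t-b_t)-2y\ge-(128L^2+4L)\theta\rho>-h$, by the last two and the prefix condition for good blocks.

So training never stops, and $\sum_{t\in B}(v_t-b_t)\ge62L\rho$. By (4), the probability that this inequality holds while no index $a'\le a$ wins is at most $\rho^2e^{-62L/8}\le T^{-9}$. The total failure probability is at most $8T^{-14}+T^{-7}+T^{-9}\le T^{-6}$.

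Since $\sqrt D=O(L\beta)$, Proposition 3.2 and Lemma 2.1 give
$$R_T(u)=O\big(\beta L^{14}(\sqrt{MKT}+L^2\Phi(u))\big).\qquad∎$$
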